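# The conditional mode of the whole future of a C²-generic Markov chain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the kernel estimate of the most likely infinite trajectory, within a fixed ball $S$, of a stationary ergodic Markov chain in $\mathbb R^d$. The transition pdf has $s\ge3$ bounded derivatives. It and the marginal pdf are positive on $S$, and a further condition keeps optimal paths off the boundary of $S$.

For each starting point, the most likely trajectory is shown to be unique and to converge exponentially to a cycle, for a set of such densities that is open and dense in the $C^2(S\times S)$ norm. No concavity, monotonicity or hyperbolicity is assumed.

For these densities and suitable bandwidths, the estimate finds the period with probability tending to one, is consistent uniformly over the infinite horizon, and has jointly asymptotically normal coordinates. Its uniform error can be made of order $(\log\log n/n)^{(s-1)/(2s+2d)}$. This is the exact local minimax rate when the transitions of the trajectory cluster no faster than exponentially.

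**Keywords:** kernel estimation, conditional mode, Markov chain, most likely path, ergodic optimization, asymptotic normality, minimax rate.

## 1 Introduction

Let $X_0,\dots,X_n$ be a sample from a stationary Markov chain in $\mathbb R^d$, with marginal pdf $g(u)$, transition pdf $f(v|u)$ and joint pdf $p(u,v)=g(u)f(v|u)$. Given the present state $x$, the next $T$ states have conditional pdf
$$f^{(T)}(y|x)=\prod_{i=1}^T f(y_i|y_{i-1}),\qquad y_0=x .$$
Its mode is the most likely forecast path. In general it is not obtained by iterating the one-step conditional mode.

Fix a closed ball $S$. A *path from $x$* is a sequence $y=(y_i)_{i\ge0}$ in $S$ with $y_0=x$. We call it *modal* if, for every path $y'$ from $x$,
$$\limsup_{N\to\infty}\frac1N\sum_{T=1}^N\log\frac{f^{(T)}(y'|x)}{f^{(T)}(y|x)}\le0. \tag{1}$$
This is Veinott's average overtaking criterion [17]. When the modal path exists and is unique, we denote it by $M(x)$. Lemma 1(iii) relates it to the modes at finite horizons.

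For a kernel $K$ and a bandwidth $h=h_n$, put $K_h(u)=\prod_jh^{-1}K(u_j/h)$ in any dimension, and
$$p_n(u,v)=\frac1n\sum_{i=1}^nK_h(u-X_{i-1})K_h(v-X_i),\qquad g_n(u)=\frac1n\sum_{i=1}^nK_h(u-X_{i-1}).$$
The estimate $M_n(x)$ is the modal path of $f_n=p_n/g_n$.

Samanta and Thavaneswaran [15] proved consistency and asymptotic normality of the kernel conditional mode for independent data. Collomb, Härdle and Hassani [5] used it for prediction. The source paper [1] obtains the joint normal limit at finitely many distinct points under strong mixing, and Chen et al. [3] give uniform confidence sets. These results concern a response of fixed dimension. Chigansky and Ritov [4] study infinite most likely paths in a known hidden Markov model under log-concavity.

In this paper the response is the whole future. The obstacle is that a small error in $f$ may change the distant part of the path completely, and Section 2 gives a chain near which no estimate is uniformly consistent. Theorem 1 shows that this is exceptional in the $C^2$ topology. Under (A1) and (A2), an open and dense set of chains have a stable modal path which converges to a cycle. Such a path meets only $O(\log n)$ kernel windows, so a limit theorem at distinct points, of the kind proved in [1], governs it. Theorem 2 gives the joint normal limit and the uniform error. Theorem 3 shows that, under a separation condition, the factor $\log\log n$ in the error cannot be removed.

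Theorem 1 is related to Mañé's problem [14] on generic periodicity of action-minimizing measures. The $C^2$ results known to me concern surfaces (Contreras [7]) or assume extra regularity of a solution or subsolution of the Hamilton–Jacobi equation (Figalli and Rifford [9]). For expanding maps, generic periodicity is due to Contreras [6].

Penalizing the distance to a well separated cycle is an idea of Yuan and Hunt [19] and of [6]. The halving of cycles in our Step 3 comes from Huang et al. [12]. The arguments of [6] and [12] start from very accurate periodic approximations, which hyperbolicity supplies through the theorem of Bressaud and Quas [2]. The new step here is a preliminary perturbation that creates such an approximation for an arbitrary cost, in any dimension.

Theorem 1 is a discrete-time result in which both variables of the cost are perturbed. It is not a claim about Mañé's problem for flows, or about topologies finer than $C^2$.

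## 2 Assumptions

**(A1)** $(X_i)_{i\in\mathbb Z}$ is a stationary ergodic Markov chain. For an integer $s\ge3$, $f$ and its partial derivatives up to order $s$ are continuous and bounded on $\mathbb R^{2d}$.

**(A2)** (i) $g>0$ on $S$ and $f>0$ on $S\times S$.

(ii) For all $u,u'\in S$, every maximizer over $S$ of $v\mapsto f(v|u)f(u'|v)$ is interior to $S$.

**(A3)** $K$ is $C^3$ and supported in $[-1,1]$, with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j<s$.

**(A4)** $h\log n\to0$ and $nh^{2d+4}/(\log n)^2\to\infty$.

No mixing rate is required. The last assumption needs some notation.

Let $\mathcal C$ be the set of *costs* $c\in C^2(S\times S)$ such that all minimizers of $c(u,\cdot)+c(\cdot,u')$ are interior, for all $u,u'\in S$. The cost of the chain is $c=-\log f$. By compactness, $\mathcal C$ is open, and these minimizers stay at a distance $\delta>0$ from $\partial S$, locally uniformly in $c$.

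For each cost there are a number $\lambda$ and a function $V$, with Lipschitz constant at most that of $c$, such that
$$V(u)+\lambda=\min_{v\in S}\{c(u,v)+V(v)\}.$$
This is classical [13]: solve the discounted equation, let the discount factor tend to one, and apply the Arzelà–Ascoli theorem. Put
$$r(u,v)=c(u,v)+V(v)-V(u)-\lambda\ \ge0 .$$

A sequence $y$ in $S$ has *transitions* $z_i=(y_{i-1},y_i)$. It is *calibrated* if $r(z_i)=0$ for all $i$. A calibrated path starts from every point, and limits of its empirical laws are stationary with mean cost $\lambda$. Hence $\lambda$ is the least mean cost of a stationary law on $S^{\mathbb Z}$. The *minimizing laws* are exactly the stationary laws carried by two-sided calibrated sequences.

An index is *inner* if both of its neighbours are present. At inner indices set
$$F_i(c,y)=\partial_2c(y_{i-1},y_i)+\partial_1c(y_i,y_{i+1}),\qquad H(c,y)=(\partial F_i/\partial y_j)_{i,j}.$$
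The sequence is *critical* if $F(c,y)=0$. The matrix $H$ is symmetric and block tridiagonal, with quadratic form $\sum_i\nabla^2c(z_i)[(w_{i-1},w_i)]$. Thus $|\nabla^2c|\le B$ implies $H\le2BI$. We write $\|y\|=\sup_i|y_i|$.

**(A5)** For some $a>0$:

(i) the two-sided calibrated sequences are exactly the shifts of one periodic sequence $o$, called the *modal cycle*, and $H(c,o)\ge aI$;

(ii) there is exactly one calibrated path $y$ from $x$, and $H(c,y)\ge aI$.

When (A5) holds, we say that $c$, or $f$, is *regular at $x$*.

For example, let $X_{i+1}=\phi X_i+\varepsilon_{i+1}$, with standard normal errors and $0<|\phi|<1$, and let $S$ be centred at $0$. The maximizer in (A2)(ii) is $\phi(u+u')/(1+\phi^2)$. Assumption (A5) holds with $V=0$, $o=0$, $y_i=\phi^ix$ and $a=(1-|\phi|)^2$.

Some restriction such as (A5) is needed. Let $d=1$ and $X_{i+1}=m(X_i)+\varepsilon_{i+1}$, where $m$ is smooth, compactly supported and equal to $u^2-2$ on $[-2,2]$. For large $S$, (A1) and (A2) hold, and the modal path is the orbit of $x$ under $m$. Every subinterval of $[-2,2]$ is eventually mapped onto $[-2,2]$. So for $x\in[-2,2]$ there are $|t_n|\le1/n$ such that the chains $(X_i)$ and $(X_i+t_n)$ have modal paths from $x$ at distance at least $2-1/n$. The laws of their samples approach each other in total variation, since the initial laws do and the conditional Kullback divergence is $O(nt_n^2)$. Hence no estimate is uniformly consistent near this chain.

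Finally, set
$$\nu_n=(nh^{2d+2})^{1/2},\qquad \kappa=\Big(\int K'^2\Big)\Big(\int K^2\Big)^{2d-1}.$$
Let $G(z)=(G_1(z),G_2(z))$, $z\in S\times S$, have law $N(0,\kappa\,p(z)^{-1}I_{2d})$, independently at distinct points.

## 3 Main Results

We first prove five lemmas. The first four are deterministic.

**Lemma 1.** Let $c\in\mathcal C$ and $|\nabla^2c|\le B$.

(i) If $r(u,v)=r(v,u')=0$, then $r(u,v')+r(v',u')\le B|v'-v|^2$ for all $v'\in S$. Calibrated sequences are critical, and their inner terms are at distance at least $\delta$ from $\partial S$.

(ii) Under (A5)(i), the points of $o$ over a least period are distinct, and $V$ is unique up to a constant. Let $U$ be continuous, and suppose that $R(u,v)=c(u,v)+U(v)-U(u)-\lambda$ is nonnegative and vanishes along some path from $x$. Then the modal paths from $x$ are those along which $R$ vanishes. In particular, modal paths and calibrated paths coincide.

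(iii) Under (A5)(i) with $c=-\log f$, a modal path $y$ satisfies $f^{(T)}(y|x)\ge e^{-\operatorname{osc}V}\max_{S^T}f^{(T)}(\cdot|x)$ for all $T$. For each $\varepsilon>0$, the number of transitions of any maximizer that lie farther than $\varepsilon$ from those of $o$ is bounded independently of $T$ and $x$.

**Proof.** (i) The function $v'\mapsto r(u,v')+r(v',u')$ equals $c(u,v')+c(v',u')$ plus a constant. It is nonnegative and vanishes at $v$. So $v$ is an interior minimizer, and Taylor's formula applies.

(ii) A repeated point of $o$ would give a shorter calibrated cycle. The only minimizing law is that of a uniformly shifted $o$. Hence the empirical laws of any path with $\sum R(z_i)<\infty$ converge to it.

Let $V'$ be another solution and $W=V'-V$. Then $W$ is nondecreasing along $V$-calibrated paths and nonincreasing along $V'$-calibrated paths. It is therefore constant on $o$. Paths of both kinds start everywhere and come arbitrarily close to $o$, so $W$ is constant.

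Next,
$$\sum_{i=1}^Tc(z_i)-T\lambda=U(x)-U(y_T)+\sum_{i=1}^TR(z_i). \tag{2}$$
The Cesàro means of (2) tend to $U(x)-\bar U+\sum_{i\ge1}R(z_i)\in(-\infty,\infty]$, where $\bar U$ is the mean of $U$ over $o$. Comparison with (1) gives the assertion.

(iii) Take $U=V$ in (2). This gives the inequality, and shows that a maximizer has $\sum r(z_i)\le\operatorname{osc}V$. By (A5)(i) and compactness, there are $L$ and $\tau>0$ such that $r$ sums to at least $\tau$ over any $2L+1$ consecutive transitions whose middle one is $\varepsilon$-far from those of $o$. The bound follows. ∎

The next lemma is a standard decay estimate for band matrices [8].

**Lemma 2.** Let $0<a\le B$ and $\theta=1-a/(2B)$. If $H$ is symmetric and block tridiagonal, with $aI\le H\le2BI$, then $|(H^{-1})_{ij}|\le a^{-1}\theta^{|i-j|}$. In particular, $H$ has a bounded inverse on bounded sequences.

Suppose $|\nabla^2c|\le B$. If $y,y'$ are critical sequences indexed by $k,\dots,l$, and $H(c,\cdot)\ge aI$ on the segment joining them, then
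$$|y_i-y_i'|\le C(a,B)\big(\theta^{i-k}|y_k-y_k'|+\theta^{l-i}|y_l-y_l'|\big). \tag{3}$$

**Proof.** We have $H^{-1}=(2B)^{-1}\sum_{m\ge0}(I-H/2B)^m$, and only the terms with $m\ge|i-j|$ contribute to the entry $(i,j)$.

For (3), subtract the two systems $F=0$. The inner part of $y-y'$ solves a linear system whose matrix is the average of $H$ over the segment. Its right side is supported at the first and last inner indices, with contributions bounded by $B|y_k-y_k'|$ and $B|y_l-y_l'|$. ∎

We now define the perturbation. Fix a smooth nondecreasing $\chi$ with $\chi(t)=t$ on $[0,1/8]$ and $\chi$ constant on $[1/5,\infty)$. Let $o$ be any $q$-periodic sequence whose points $o_1,\dots,o_q$ are at least $\gamma$ apart, where $0<\gamma\le1$. Let $\hat o$ be its set of transitions, and put
$$\rho(z)=\gamma^2\chi\big(\operatorname{dist}(z,\hat o)^2/\gamma^2\big).$$
This function is smooth. It satisfies $\|\rho\|_{C^2}\le C_0$ and $|\nabla^3\rho|\le C_0/\gamma$, with $C_0\ge1$ independent of $o$ and $\gamma$.

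A *tube* consists of the sequences with $|y_i-o_{i+k}|\le\gamma/4$ for all their indices $i$, for some fixed $k$. A transition $(u,v)$ is *bad* if there is no $k$ with $|u-o_{k-1}|\le\gamma/4$ and $|v-o_k|\le\gamma/4$. At a bad transition $\rho\ge\gamma^2/16$. A run of transitions none of which is bad lies in one tube, and there $\rho$ is the squared distance to the corresponding transition of $o$.

**Lemma 3.** For $0<\eta\le1\le B$ there is $e_0=e_0(\eta,B)>0$ with the following property. Let $o,\gamma,\rho$ be as above, and let $c$ and $c^*=c+\eta\rho$ belong to $\mathcal C$ and have second derivatives bounded by $B$. Let $\sigma\in[\gamma,1]$ be such that $o$ stays at distance at least $\sigma$ from $\partial S$ and
$$|\nabla^2c(z)-\nabla^2c(z')|\le\eta/8\quad\text{whenever }|z-z'|\le\sigma. \tag{4}$$
Put $\mathcal E=\sum_{k=1}^qr(o_{k-1},o_k)$.

(i) If $\mathcal E\le e_0\sigma^2$, then $H(c^*,\cdot)\ge\eta I$ in every tube.

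(ii) If $\mathcal E\le e_0\gamma^2$, then $c^*$ satisfies (A5)(i).

**Proof.** Set
$$\ell=\lceil4B/\eta\rceil,\qquad \beta^2=\frac{\eta}{64(6+8B)},\qquad e_0=\min\Big\{\frac{\eta}{8(\ell+1)},\ \eta\beta^2\Big\}.$$

(i) Let $w$ be supported on $\ell$ consecutive indices, with $\sum|w_i|^2=1$. Let $A(t)$ be the sum of $r$ over the $\ell+1$ transitions of $o+tw$ that involve these indices. The terms containing $V$ at moving points cancel. So $A$ is $C^2$ on $[-\sigma,\sigma]$, and $A''(t)\le A''(0)+\eta/4$ by (4). Hence
$$0\le A(\sigma)+A(-\sigma)\le2(\ell+1)\mathcal E+\sigma^2\big(A''(0)+\eta/4\big),$$
which gives $\langle w,H(c,o)w\rangle=A''(0)\ge-\eta/2$.

For general $w$, cut $\mathbb Z$ into blocks of length $\ell$, delete the entries of $H$ joining different blocks, and average over the $\ell$ possible cuts. Each off-diagonal entry is deleted once. Therefore
$$H(c,o)\ge-(\eta/2+2B/\ell)I\ge-\eta I.$$
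Moving within the tube changes $H(c,\cdot)$ by at most $\eta/4$, while $\eta\rho$ adds $4\eta I$. This proves (i).

(ii) Put $r^*=r+\eta\rho$. Let $o^*$ minimize the sum of $r^*$ over a period, among the $q$-periodic sequences with $|o^*_k-o_k|\le\gamma/4$. Write the minimum as $qe$. Then
$$2\eta\sum_{k=1}^q|o_k^*-o_k|^2\le qe\le\mathcal E\le\eta\beta^2\gamma^2 .$$
So $|o^*_k-o_k|\le\beta\gamma<\gamma/4$, and $o^*$ is critical for $c^*$. As in Lemma 1(i), for $|v-o_k|\le\beta\gamma$,
$$r^*(o^*_{k-1},v)+r^*(v,o^*_{k+1})\le2\mathcal E+B|v-o_k^*|^2\le(2+4B)\beta^2\gamma^2. \tag{5}$$

Call a transition *close* if it is within $\beta\gamma$ of $\hat o$. At every other transition $r^*\ge\eta\beta^2\gamma^2\ge e$.

Consider a finite run without bad transitions, indexed so that it follows $o$. Suppose its first and last close transitions have indices $k<l$. Replace $y_{k-1}$ and $y_l$ by $o^*_{k-1}$ and $o^*_l$. By (5), this increases $\sum_{i=k}^lr^*(z_i)$ by at most $(4+8B)\beta^2\gamma^2$. By the convexity in (i), the new sum is at least the corresponding sum along $o^*$, and that is at least $(l-k+1)e-\mathcal E$. Thus the sum of $r^*-e$ over the original run is at least $-(5+8B)\beta^2\gamma^2$. The same bound holds if the run has at most one close transition.

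A bad transition contributes at least $\eta\gamma^2/16-\beta^2\gamma^2$. So every finite sequence with $N$ bad transitions satisfies
$$\sum_i\big(r^*(z_i)-e\big)\ge(3N-1)\,\eta\gamma^2/64. \tag{6}$$
It follows that the least mean cost of $c^*$ is $\lambda+e$.

Let $V^*$ be a solution for $c^*$, let $W=V^*-V$, and let $y$ be a two-sided $c^*$-calibrated sequence. Then
$$\sum_{i=k+1}^l\big(r^*(z_i)-e\big)=W(y_k)-W(y_l). \tag{7}$$
By (6), $y$ has finitely many bad transitions. Each tail therefore lies in a tube and, by (3), converges to a shift of $o^*$.

Choose $k\to-\infty$ and $l\to\infty$ with $y_k,y_l\to o^*_0$. The right side of (7) tends to zero, so (6) forces $N=0$. Thus $y$ lies in one tube, and (3) shows that it is a shift of $o^*$. Finally, $H(c^*,o^*)\ge\eta I$ by (i). ∎

**Lemma 4.** (i) Condition (A5)(i) is open in $\mathcal C$, and the least period is locally constant.

(ii) Let $c$ be regular at $x$. There are a $C^2$ neighbourhood $\mathcal U$ of $c$ and constants $C$ and $\theta<1$ such that every $\tilde c\in\mathcal U$ is regular at $x$. Its modal path and suitably indexed cycle satisfy $|\tilde y_i-\tilde o_i|\le C\theta^i$. For $\tilde c,\check c\in\mathcal U$,
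$$\|\check y-\tilde y\|\le C\|F(\check c-\tilde c,\tilde y)\|. \tag{8}$$
If $c$ is $C^3$, then also
$$\|\tilde y-y+H(c,y)^{-1}F(\tilde c-c,y)\|\le C\|\tilde c-c\|_{C^2}\,\|F(\tilde c-c,y)\|. \tag{9}$$
Both inequalities hold with the cycles in place of the paths.

**Proof.** Let $c$ satisfy (A5)(i). As $\tilde c\to c$, the Arzelà–Ascoli theorem and the uniqueness of $V$ give $\tilde r\to r$ uniformly, whichever solution $\tilde V$ is used.

We claim that for each small $\varepsilon>0$ there are $N$ and a neighbourhood of $c$ in which every calibrated path satisfies, for some $k$,
$$|\tilde y_i-o_{i+k}|\le\varepsilon\qquad(i\ge N). \tag{10}$$
Since the points of $o$ are distinct, it suffices that all transitions with $i\ge N$ be within $\varepsilon$ of those of $o$. If this failed along $\tilde c\to c$ and $i\to\infty$, shifting and passing to a limit would give a two-sided $c$-calibrated sequence that is not a shift of $o$. This proves the claim.

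Take $\varepsilon$ and the neighbourhood so small that $H(\tilde c,\cdot)\ge aI/2$ within $2\varepsilon$ of $o$. By (10), every two-sided $\tilde c$-calibrated sequence is within $\varepsilon$ of a shift of $o$. By (3), two such sequences near the same shift coincide. Each is therefore periodic, with the same least period as $o$, and (i) follows. The exponential convergence of calibrated paths also follows from (3) and (10).

Now assume (A5)(ii), and arrange that $H(\tilde c,\cdot)\ge aI/2$ within $2\varepsilon$ of $y$ as well. As $\tilde c\to c$, calibrated paths from $x$ converge coordinatewise to $y$, since every limit is calibrated. With (10), this gives $\|\tilde y-y\|\le2\varepsilon$ in a smaller neighbourhood. Uniqueness follows from (3), so $\tilde c$ is regular at $x$.

Subtracting the critical equations gives
$$\bar H(\check y-\tilde y)=-F(\check c-\tilde c,\tilde y),$$
where $\bar H$ is the average of $H(\check c,\cdot)$ between the two paths. Lemma 2 gives (8). For the pair $c,\tilde c$, the entries of $\bar H-H(c,y)$ are $O(\|\tilde c-c\|_{C^2}+\|\tilde y-y\|)=O(\|\tilde c-c\|_{C^2})$, which gives (9). The argument for the cycles is the same. ∎

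The next lemma uses martingales in place of mixing. Kernel estimation for Markov chains without mixing assumptions goes back at least to Yakowitz [18].

**Lemma 5.** Assume (A1)–(A4). With probability tending to one, $f_n>0$ on $S\times S$. The function $\Delta_n=\log f-\log f_n$ has the following properties.

(i) $\|\Delta_n\|_{C^2(S\times S)}=o_P((\log n)^{-1/2})$.

(ii) The maximum of $|\nabla\Delta_n|$ over any $O(\log n)$ nonrandom points of $S\times S$ is $O_P(\nu_n^{-1}\sqrt{\log\log n}+h^{s-1})$.

(iii) Suppose $nh^{2d+2s}\to0$. For fixed points $z_j\in S\times S$ and matrices $A_j$ with $\sum|A_j|<\infty$,
$$\nu_n\sum_jA_j\nabla\Delta_n(z_j)\to\sum_jA_jG(z_j)\quad\text{in distribution.}$$

**Proof.** Let $Z_i=(X_{i-1},X_i)$ and $\mathcal F_i=\sigma(X_j:j\le i)$. Given $\mathcal F_{i-2}$, the pair $Z_i$ has the bounded pdf $f(u|X_{i-2})f(v|u)$. Put
$$\bar g_n(u)=\frac1n\sum_{i=1}^nf(u|X_{i-2}),\qquad \bar p_n(u,v)=\bar g_n(u)f(v|u).$$
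These functions have uniformly bounded derivatives up to order $s$. By the ergodic theorem and equicontinuity, $\bar g_n\to g$ uniformly on $S$, almost surely. Write
$$p_n=K_h*\bar p_n+\Xi_n,\qquad g_n=K_h*\bar g_n+\Xi_n'.$$
By (A3), convolution changes the derivatives of order $j\le2$ of $\bar p_n$ and $\bar g_n$ by $O(h^{s-j})$.

Separating odd and even $i$, a derivative of order $j$ of $\Xi_n(z)$ is a sum of two martingales. Their increments are at most $b=Cn^{-1}h^{-2d-j}$, and their total conditional variances are at most $w=Cn^{-1}h^{-2d-2j}$. Freedman's inequality [10] bounds the probability that such a martingale exceeds $t$ in absolute value by $2\exp\{-t^2/(2w+2bt)\}$. Hence
$$P\{|\nabla^j\Xi_n(z)|>Ct(nh^{2d+2j})^{-1/2}\}\le Ce^{-t^2},\qquad 0<t\le(nh^{2d})^{1/2}. \tag{11}$$
The same holds for $\Xi_n'$ with $d$ in place of $2d$.

Derivatives up to order three are bounded by a power of $n$. A grid of polynomial size therefore makes these bounds uniform on $S\times S$, with $t=C\sqrt{\log n}$. Since
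$$\Delta_n=-\log(p_n/\bar p_n)+\log(g_n/\bar g_n),$$
we obtain positivity and (i) from (A4). We also obtain, uniformly on $S\times S$,
$$\nabla\Delta_n=-\nabla\Xi_n/\bar p_n+O_P\big(h^{s-1}+\nu_n^{-1}\sqrt{h\log n}\big). \tag{12}$$
A union bound in (11), with $t=C\sqrt{\log\log n}$, now gives (ii).

For (iii), put $\xi_i(z)=\nu_nn^{-1}\nabla K_h(z-Z_i)$. Then
$$|\xi_i|\le C(nh^{2d})^{-1/2},\qquad \sum_iE\,|E(\xi_i|\mathcal F_{i-1})|^2\le Ch^d. \tag{13}$$
Therefore $\nu_n\nabla\Xi_n(z)=\sum_i\{\xi_i-E(\xi_i|\mathcal F_{i-1})\}+o_P(1)$.

A change of variables and $\int KK'=0$ give
$$\sum_iE\big(\xi_i(z)\xi_i(z)^\top\,\big|\,\mathcal F_{i-2}\big)\to\kappa\,p(z)I_{2d}.$$
The entries of $\sum_i\xi_i\xi_i^\top$ differ from those of the left side by terms with second moment $O(1/(nh^{2d}))$. Products at distinct points vanish for small $h$. By (13), centring the $\xi_i$ does not change these limits.

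A martingale difference array, with increments bounded by constants tending to zero and sum of squares converging in probability to a constant, has a normal limit with that variance [11, Theorem 3.2]. With the Cramér–Wold device, (12) and the symmetry of $G$, this proves (iii) for finite sums. The bound $\sup_zE|\nu_n\nabla\Xi_n(z)|^2\le C$ extends it to absolutely summable coefficients. ∎

We can now prove the main results.

**Theorem 1.** Fix $x\in S$, in any dimension $d$. The costs regular at $x$ form an open and dense subset of $\mathcal C$ in the $C^2$ norm.

Among the transition densities satisfying (A1) and (A2), those regular at $x$ form an open and dense set for the distance $\|f-\tilde f\|_{C^2(S\times S)}$. For each of them, $M(x)$ exists, is unique and converges exponentially to a cycle.

**Proof.** Openness and the last assertion follow from Lemmas 1 and 4. It remains to prove density.

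Fix $c\in\mathcal C$ and $B\ge\sup|\nabla^2c|+2C_0$. Let $\eta\in(0,1]$ be so small that all functions within $2C_0\eta$ of $c$ in $C^2$ belong to $\mathcal C$, with a common $\delta$. Steps 1 to 3 produce such a cost satisfying (A5)(i).

*Step 1: a first cycle.* Suppose that some periodic sequence is calibrated. One of least period has distinct points, and Lemma 3(ii) applies with $\mathcal E=0$ and small $\gamma=\sigma$. So we may assume that no periodic sequence is calibrated.

Take a two-sided calibrated sequence $(u_i)$. Its terms are distinct. Let $u_i,u_j$, $i<j$, be a closest pair among $u_1,\dots,u_N$, and put $\varepsilon=|u_i-u_j|$ and $q=j-i$. Let $o$ repeat $u_i,\dots,u_{j-1}$. Its points are at least $\varepsilon$ apart, and $\mathcal E\le B\varepsilon^2$ by Lemma 1(i).

As $N\to\infty$ we have $\varepsilon\to0$. Also $q\to\infty$, because for each fixed period the sum of $r$ over a period has a positive minimum.

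Define $\rho$ from $o$ with $\gamma=\varepsilon$, and let $c'=c+\eta\rho$. Choose $\sigma\le\min(\delta,1)$ satisfying (4) for $c$, independently of $N$. For large $N$, Lemma 3(i) gives $H(c',\cdot)\ge\eta I$ in the tubes of $o$.

*Step 2: an exponentially close return.* Let $(v_i)$ have a minimizing law for $c'$. Comparison with the cycle $o$ gives
$$E\,[(r+\eta\rho)(v_0,v_1)]\le B\varepsilon^2/q .$$
So a given transition is bad with probability at most $16B/(\eta q)$.

Put $L=\lfloor\eta q/(64B)\rfloor$. For each $i$, the segment $v_{i-L},\dots,v_{i+L}$ lies in a tube with probability at least $1/2$. Hence some $c'$-calibrated realization has at least $q+1$ such indices among $1,\dots,2q+2$.

For two of these indices, $i<j$, the points $v_i$ and $v_j$ are within $\varepsilon/4$ of the same point of $o$. The two segments are then critical sequences in the same tube. By (3),
$$|v_i-v_j|\le C\varepsilon\theta^L,\qquad j-i\le2q+1, \tag{14}$$
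where $C$ and $\theta<1$ depend only on $\eta$ and $B$.

*Step 3: a well separated cycle.* For a cyclic list of indices $(i_1,\dots,i_m)$, define its defect by
$$D=\sum_{k=1}^m|v_{i_k+1}-v_{i_{k+1}}|,\qquad i_{m+1}=i_1 .$$
By Lemma 1(i), the function $r'$ associated with $c'$ sums to at most $BD^2$ around the cycle $v_{i_1},\dots,v_{i_m}$.

Put $A=(B/e_0)^{1/2}$ and start with the list $(i,\dots,j-1)$. Whenever two positions carry points at distance at most $AD$, cut the list there into two cyclic lists and keep the shorter. By the triangle inequality, the new defect is at most $(1+A)D$. The length is at least halved, so the procedure stops after at most $\log_2(2q+1)$ cuts.

The points of the final list are more than $AD$ apart. By (14),
$$D\le C\varepsilon\,\theta^L(1+A)^{\log_2(2q+1)}=o(\varepsilon)\qquad(N\to\infty).$$

Put $\sigma'=\varepsilon/(16C_0)$. For large $N$ we have $AD\le\sigma'\le\delta$. Moreover, $c'$ satisfies (4) with $\sigma'$, because $|\nabla^3\rho|\le C_0/\varepsilon$. Let $\gamma'>0$ be the minimum of $\sigma'$ and the distances between the points of the final list. Then $\gamma'\ge AD$, so $BD^2\le e_0\gamma'^2$.

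Apply Lemma 3(ii) to $c'$ and this cycle. It gives a cost within $2C_0\eta$ of $c$ that satisfies (A5)(i).

*Step 4: the path from $x$.* Now let $c$ denote a cost satisfying (A5)(i), and choose a calibrated path $y$ from $x$. Let $m$ be the smaller of $N$ in (10) and the first index at which $y$ meets the cycle.

A calibrated path that agrees with $y$ up to index $m$ equals $y$. If $m=N$, this follows from (3). Otherwise it follows from (A5)(i), after attaching the past of the cycle to $y_m$. In both cases $H(c,y)\ge aI/2$ on the vectors supported on $i>m$.

For $i<m$, the point $y_i$ is off the cycle. It occurs only once in $y$, since a repetition would give another calibrated cycle. Choose smooth functions $\chi_i\ge0$ that equal one near $y_i$ and vanish near all other points of $y$ and near the cycle. Put
$$\psi(u,v)=\sum_{0\le i<m}\chi_i(u)\,|v-y_{i+1}|^2 .$$
For small $t>0$, the cost $c+t\psi$ satisfies (A5)(i) by Lemma 4, and it has the same $\lambda$. The only path from $x$ along which $r+t\psi$ vanishes is $y$. By Lemma 1(ii), $y$ is the only calibrated path from $x$ for $c+t\psi$.

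Let $Q$ be the quadratic form of $H(c,y)$. It is nonnegative, because $y$ is minimizing. Split $w=w'+w''$ according to $i\le m$ and $i>m$. In the $\ell^2$ norm,
$$\tfrac a2|w''|^2\le Q(w'')\le2Q(w)+2Q(w')\le2Q(w)+4B|w'|^2 .$$
The form of $H(c+t\psi,y)$ is $Q(w)+2t|w'|^2$, so it is uniformly positive. Thus $c+t\psi$ is regular at $x$.

*Step 5: transition densities.* Let $c=-\log f$. The total perturbation $\varphi$ constructed above is $C^\infty$ on $\mathbb R^{2d}$ and as small as we wish in $C^2(S\times S)$.

By (A2)(i) and continuity, $\sup_{u\in S}\int_Sf(v|u)\,dv<1$. Multiply $fe^{-\varphi}$ by a smooth cutoff, equal to one on $S\times S$ and supported close to it, to obtain $f_0\ge0$ with $\sup_u\int f_0(v|u)\,dv<1$.

Take a closed ball $S'$ disjoint from $S$. Take a smooth transition pdf $b$, with bounded derivatives, that vanishes on $S\times S$ and is bounded away from zero for $(u,v)$ in $\mathbb R^d\times S'$ and in $S'\times S$. Put
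$$\tilde f(v|u)=f_0(v|u)+\Big(1-\int f_0(v'|u)\,dv'\Big)b(v|u).$$
This chain satisfies Doeblin's condition and visits $S$. It therefore has a stationary ergodic version satisfying (A1) and (A2), and its cost on $S\times S$ is $c+\varphi$. ∎

By taking intersections, regularity at finitely many prescribed points is also an open and dense property.

**Theorem 2.** Assume (A1)–(A4), and let $f$ be regular at $x_1,\dots,x_t$.

(i) With probability tending to one, each $M_n(x_k)$ exists, is unique and converges to a cycle $o^{(n)}$ with the same least period as $o$.

(ii) For each $k$,
$$\|M_n(x_k)-M(x_k)\|=O_P\left(\sqrt{\frac{\log\log n}{nh^{2d+2}}}+h^{s-1}\right).$$

(iii) For a sequence $y$, put $\zeta_i(y)=G_2(y_{i-1},y_i)+G_1(y_i,y_{i+1})$. If $nh^{2d+2s}\to0$, then
$$\nu_n\{M_n(x_k)-M(x_k)\}\to H(c,M(x_k))^{-1}\zeta(M(x_k)),\qquad \nu_n(o^{(n)}-o)\to H(c,o)^{-1}\zeta(o),$$
jointly over $k$ and the cycle, in the sense of finite-dimensional distributions. Here $o^{(n)}$ is indexed so as to be close to $o$.

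If the transitions $z_i$ of $M(x_k)$ are distinct, the limit for that path has covariance $H^{-1}\Lambda H^{-1}$, where $\Lambda$ is block diagonal with
$$\Lambda_{ii}=\kappa\{p(z_i)^{-1}+p(z_{i+1})^{-1}\}I_d .$$

**Proof.** The cost of $f_n$ is $c+\Delta_n$. Lemmas 4 and 5(i) give (i).

Write $y=M(x_k)$. For $i\ge C\log n$, the transitions of $y$ are within $1/n$ of those of $o$. By Lemma 5(i), the supremum of $|\nabla\Delta_n|$ along $y$ is therefore at most its maximum over $O(\log n)$ nonrandom points, plus $o_P(1/n)$. Lemma 5(ii) then bounds $\|F(\Delta_n,y)\|$ by the rate in (ii), and (8) gives (ii).

If $nh^{2d+2s}\to0$, then $\nu_n\|F(\Delta_n,y)\|=O_P(\sqrt{\log\log n})$. By (9) and Lemma 5(i),
$$\big\|\nu_n\{M_n(x_k)-y\}+\nu_nH(c,y)^{-1}F(\Delta_n,y)\big\|=o_P(1).$$
The same holds for the cycle. The rows of $H^{-1}$ are absolutely summable by Lemma 2, so Lemma 5(iii) and the symmetry of $G$ give (iii). When the transitions are distinct, the $\zeta_i$ are independent, which gives the covariance. ∎

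For the last result, let $\mathcal N_\varepsilon$ be the set of $C^s$ transition densities $\tilde f\ge f/2$ that have stationary pdf $g$ and whose derivatives of orders $0,\dots,s$ are uniformly within $\varepsilon$ of those of $f$. These chains are ergodic, because their invariant sets are invariant for $f$. Put
$$R_n=(\log\log n/n)^{(s-1)/(2s+2d)}.$$

**Theorem 3.** Assume (A1)–(A3), let $f$ be regular at $x$, and let $\varepsilon>0$ be small enough. Write $\tilde M(x)$ for the modal path of $\tilde f$.

(i) With $h=(\log\log n/n)^{1/(2s+2d)}$, we have $\|M_n(x)-\tilde M(x)\|=O_P(R_n)$, uniformly over $\tilde f\in\mathcal N_\varepsilon$.

(ii) Suppose that the transitions of $M(x)$ satisfy
$$|z_i-z_j|\ge b^{\,j}\qquad(1\le i<j) \tag{15}$$
for some $b\in(0,1)$. Then there is $A>0$ such that
$$\liminf_{n\to\infty}\ \inf_{\hat M}\ \sup_{\tilde f\in\mathcal N_\varepsilon}P_{\tilde f}\{\|\hat M-\tilde M(x)\|>AR_n\}\ge\tfrac12,$$
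where the infimum is over all estimates based on $X_0,\dots,X_n$.

Condition (15) holds for the linear Gaussian autoregression of Section 2 whenever $x\ne0$.

**Proof.** (i) The constants in (8) and in the exponential convergence of Lemma 4 are locally uniform. Those in Lemma 5(i) and (ii) depend only on the bounds on the derivatives, and on lower bounds for $\tilde f$ and $\bar g_n$ on $S$. On $S$, $\bar g_n$ is at least $\min_{S\times S}\tilde f$ times the proportion of time spent in $S$. So it suffices to show that this proportion converges in probability to $\int_Sg$, uniformly over $\mathcal N_\varepsilon$.

Let $P,\tilde P$ be the transition operators on $L^2(g)$. Put $\varphi=1_S-\int_Sg$ and $\varphi_m=m^{-1}\sum_{k<m}\tilde P^k\varphi$. Since $P$ and $2\tilde P-P$ are contractions,
$$\|(I-P)\varphi_m\|_2^2\le2\langle\varphi_m,(I-P)\varphi_m\rangle\le4\langle\varphi_m,(I-\tilde P)\varphi_m\rangle\le8/m .$$
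By ergodicity, $\varphi$ lies in the closure of the range of $I-P^*$. Hence $\langle\varphi,\varphi_m\rangle\to0$ uniformly in $\tilde f$. The variance of the proportion is at most $2n^{-2}\sum_{m\le n}m\langle\varphi,\varphi_m\rangle$, which tends to zero uniformly.

(ii) Take $h$ as in (i), so that $R_n=h^{s-1}$. Let $J$ be the set of even $j\ge2$ with $b^{j+1}\ge2h$. Then $\log|J|\sim\log\log n$.

Choose a smooth $\omega(u,v)$, supported in the unit ball of $\mathbb R^{2d}$, whose integrals in $u$ and in $v$ vanish identically, and with $\partial_2\omega(0)\ne0$. For $j\in J$, put
$$f_j(v|u)=f(v|u)+\tau h^s\,\omega\big(((u,v)-z_j)/h\big)/g(u).$$
For small $\tau>0$ and large $n$, these densities belong to $\mathcal N_\varepsilon$. Let $c_j$ be their costs and $y^j$ their modal paths. By (8), $\|y^j-M(x)\|=O(h^{s-1})=o(h)$.

Let $j\ne k$ belong to $J$. By (15), the points $z_j,z_{j+1},z_k$ are at least $2h$ apart. Hence
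$$|F_j(c_j,y^k)|=|F_j(c_j-c_k,y^k)|=|\partial_2(c_j-c)(y^k_{j-1},y^k_j)|\ge C^{-1}\tau h^{s-1}.$$
On the other hand, $F_j(c_j,y^j)=0$, and $F_j(c_j,\cdot)$ is Lipschitz uniformly in $j$ and $n$. Therefore $\|y^j-y^k\|>2AR_n$ for some $A>0$.

The chains have the same initial law. So the Kullback divergence between the laws of any two samples is at most
$$n\iint g\,(f_j-f_k)^2/f_k\le C\tau^2nh^{2s+2d}=C\tau^2\log\log n .$$
By Fano's inequality [16], every rule for identifying $j$ errs, for some $j\in J$, with probability at least
$$1-\frac{C\tau^2\log\log n+\log2}{\log|J|}.$$
This exceeds $1/2$ for small $\tau$ and large $n$. An estimate within $AR_n$ of the true modal path identifies $j$, which completes the proof. ∎
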